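# Multi-label Ranking with Missing Labels: How Many Labels per Point Does AUC Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label predictors are often trained on points for which only $s$ of the $L$ labels are known, and are then judged by their average AUC. For losses that decompose over labels, one observed label per point is enough to learn. We show that average AUC behaves very differently. We determine its minimax regret against rank-$k$ linear predictors in $d$ dimensions, for all sample sizes $n\ge k(d+L)$ and all $s\le L/2$, up to factors polylogarithmic in the regret itself. Three consequences follow: (a) even with unlimited data, the regret stops at roughly $e^{-s^2/2L}$; (b) for all but extremely large $n$, the rate is $(k(d+L)/n)^{s/(2(L-s))}$, so the exponent is $1/8$ when 20% of the labels are observed; and (c) with polynomially many points and $s=o(L/\log L)$, every learner can be held to AUC $1/2+o(1)$ on data where a rank-one predictor attains $1-o(1)$. The lower bounds hold even if the learner chooses its labels adaptively. The upper bound is attained by maximizing the AUC on the observed labels, after giving each point an explicit signed weight.

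## 1 Introduction

When a multi-label problem has thousands of labels, annotators can check only a few of them for each training point. Yu et al. (2014) model this by revealing $s$ randomly chosen coordinates of each label vector $y\in\{0,1\}^L$. Their method, LEML, fits a low-rank linear predictor $x\mapsto Z^Tx$ by empirical risk minimization (ERM) over the revealed entries. For decomposable losses they prove excess risk bounds of order $n^{-1/2}$, which hold even when $s=1$.

Their experiments use three criteria: Hamming loss, top-$K$ accuracy and average AUC. The first two are affine in $y$, so a single revealed label gives an unbiased estimate of either. The third divides the number of correctly ordered pairs by $|y|(L-|y|)$, where $|y|$ is the number of positive labels, and the learner never sees $|y|$. Yu et al. leave the extension of LEML to ranking losses as future work. A more basic question comes first: *can average AUC be learned in this model at all, and with how many labels per point?*

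In this paper we answer this question. Let $D=k(d+L)$ be the number of parameters of a rank-$k$ predictor. For $s\le L/2$, the minimax regret tends to zero if and only if
$$\frac{s^2}{L}\to\infty\qquad\text{and}\qquad \frac sL\log\frac nD\to\infty .$$
Thus no amount of data makes up for having fewer than about $\sqrt L$ labels per point, and a polynomial amount of data requires about $L/\log L$. Both thresholds come from one explicit formula, which gives the regret up to polylogarithmic factors.

On the algorithmic side, the optimal learner is a small change to ERM. It computes the AUC of each point on its observed labels and multiplies it by a weight that depends only on the number of observed positives. The weights are built from discrete Chebyshev polynomials. The same polynomials produce the hard distributions, which is why the bounds match.

Finally, we show that sparsity does not remove the difficulty. If every point has at most $m$ positive labels, with $m$ and $s$ small compared to $L$, then about $\sqrt m$ labels per point and $L^{\Theta(\sqrt m)}$ points are needed.

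**Related Work.** Dembczyński et al. (2012) show that the AUC-optimal ranking sorts labels by weighted marginals, with weights computed from the complete label vector. Natarajan and Jain (2016) give regret bounds for non-decomposable metrics with missing labels. Their metrics are functions of *expected* confusion counts, so ordinary marginals suffice. Jain et al. (2016) and Schultheis and Babbar (2021) construct unbiased losses when positives go missing independently. Our results imply that AUC has no unbiased estimate once the number of observed labels is capped. A recent preprint (arXiv:2612.24073) studies sample thresholds for average precision when only some of the positives are reported.

Our techniques are closest to two other lines of work. The first is the approximate degree of the OR function, which is the source of the scale $\sqrt L$ and of errors $e^{-\Theta(s^2/L)}$ (Linial and Nisan, 1990; Nisan and Szegedy, 1994; Buhrman et al., 1999). Bogdanov et al. (2016) connect it to distributions with equal marginals. Bogdanov et al. (2019), Huang and Viola (2022) and Williamson (2022) bound how well such distributions can be distinguished from additional bits.

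The second is population recovery. Polyanskiy et al. (2017) found the exponent $q/(2(1-q))$ for estimating the probability of a string whose bits survive independently with probability $q\le 1/2$. Corollary 4(b) shows that their exponent also governs ranking with features. To our knowledge, no earlier result gives the regret of the ranking problem, or the sharp trade-off between sample size and a cap on the observed labels.

**Paper Organization.** Section 2 sets up the problem and Section 3 describes the learner. Section 4 states the regret bounds, Section 5 evaluates them at common observation rates, and Section 6 concludes. The main proofs are in the appendices.

## 2 Problem Formulation

Points $(x_i,y_i)\in\mathbb R^d\times\{0,1\}^L$, $i\in[n]$, are drawn i.i.d. from a distribution $\mathcal D$. For each point the learner sees $x_i$, an independent uniformly random set $S_i\subseteq[L]$ of size $s$, and the labels of $y_i$ in $S_i$. Throughout, $L\ge32$, $1\le k\le\min(d,L)$ and $D=k(d+L)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $u^{\underline i}=u(u-1)\cdots(u-i+1)$.

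For scores $f\in\mathbb R^L$ and a set $S$ containing $v$ positive labels of $y$, let
$$A_S(f,y)=\frac{1}{2v(|S|-v)}\sum_{j,j'\in S}y_j(1-y_{j'})\operatorname{sgn}(f_j-f_{j'}),$$
with $A_S=0$ if $v\in\{0,|S|\}$. Write $A=A_{[L]}$. The average AUC of a predictor, with ties counted as one half, is $\mathrm{AUC}(f)=\frac12+\mathbb E\,A(f(x),y)$. We study the minimax regret
$$\mathcal R(n,s)=\inf_{\hat f}\sup_{\mathcal D}\Big\{\sup_{\operatorname{rank}(Z)\le k}\mathrm{AUC}(x\mapsto Z^Tx)-\mathbb E\,\mathrm{AUC}(\hat f)\Big\},$$
where the learner may output any scoring function. Our lower bounds also apply to *adaptive* learners, which may query any $s$ labels of each point, in any order, using all earlier answers. This includes drawing the $s$ locations with replacement.

We first record the linear form of the AUC, which is known (see Dembczyński et al., 2012). Let $r_j(f)=\sum_{j'}\operatorname{sgn}(f_j-f_{j'})$. Then $\sum_jr_j=0$ and $|r_j|\le L$.

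**Claim 1.** *If $u=|y|\notin\{0,L\}$, then*
$$A(f,y)=\frac{\langle r(f),y\rangle}{2u(L-u)}=\frac{\langle r(f),\varphi(y)\rangle}{2L},\qquad\text{where }\ \varphi_j(y)=\frac{y_j}{u}-\frac{1-y_j}{L-u}.$$
*For every $\theta\in\mathbb R^L$, the choice $f=\theta$ maximizes $\langle r(f),\theta\rangle$.*

*Proof.* The terms containing $y_jy_{j'}$ cancel by antisymmetry, which gives the first equality. The second uses $\sum_j r_j=0$. The last statement follows from $\langle r(f),\theta\rangle=\sum_{j<j'}(\theta_j-\theta_{j'})\operatorname{sgn}(f_j-f_{j'})$. ∎

### 2.1 Special Case: One Label per Point

The obstruction is easy to see when $s=1$. Split the labels into halves $B$ and $B'$ of size $N$. With probability $N/(N+1)$, switch on one random label of $B$. Otherwise, switch on all of $B'$. Ranking $B$ first gives AUC about $3/4$, and ranking $B'$ first gives about $1/4$.

Every label has marginal $1/(N+1)$, so the observations have the same law if $B$ and $B'$ are exchanged. Rare points with many labels hardly affect the AUC, but they hide the common points that determine it.

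## 3 Algorithms

For a weight function $g:\{0,\dots,s\}\to\mathbb R$ with $g(0)=g(s)=0$, consider the reweighted ERM
$$\hat Z\in\arg\max_{\operatorname{rank}(Z)\le k}\ \frac1n\sum_{i=1}^n g(v_i)\,A_{S_i}(Z^Tx_i,y_i),\tag{1}$$
where $v_i$ is the number of positives observed for point $i$. Let $V$ be the number of positives of $y$ in a random $s$-subset $S$, and put $G(u)=\mathbb E[g(V)\mid |y|=u]$.

**Claim 2.** *For all $f$ and $y$, we have $\mathbb E_S[g(V)A_S(f,y)]=G(|y|)\,A(f,y)$.*

*Proof.* Given $V=v$ with $0<v<s$, the set $S$ consists of a uniform $v$-subset of the positives and an independent uniform $(s-v)$-subset of the negatives. Hence $\mathbb E[A_S\mid V=v]=A$. The other two values of $v$ have weight zero. ∎

We therefore want $G\approx1$ on $\{1,\dots,L-1\}$ with $\|g\|_\infty$ small. Extrapolating from a subsample by signed weights on counts goes back to Good and Toulmin (1956).

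### 3.1 Optimal Weights

For $0\le t<m$, the discrete Chebyshev polynomial of degree $t$ on $\{0,\dots,m-1\}$ and its growth factor are
$$Q_t^m(u)=\sum_{i=0}^t(-1)^i\binom ti\binom{t+i}{i}\frac{u^{\underline i}}{(m-1)^{\underline i}},\qquad \rho_t(m)=\prod_{i=1}^t\frac{m+i}{m-i}.$$
Roughly, $\rho_t(m)\approx e^{t^2/m}$. For $n\ge D$ and $s\le L/2$, define
$$t_*=\max\Big\{0\le t\le s:\ \rho_t(s+1)\le\frac nD\,\rho_t(L)\Big\},\qquad \varepsilon=\rho_{t_*}(L)^{-1/2}.\tag{2}$$

> **Algorithm 1: Average AUC with Missing Labels**
>
> 1. Let $t$ be the largest even integer with $t\le t_*$.
> 2. Set $c_i=\dfrac{2(2i+1)}{(L+1)\rho_i(L+1)}$ for even $i<t$, $\ c_i=0$ for odd $i<t$, and $c_t=1-\sum_{i<t}c_i$.
> 3. Set $g=1-\sum_{i\le t}c_iQ_i^{s+1}$.
> 4. **Return** a solution of (1).

**Remark on the squared loss.** We do not claim that (1) can be solved efficiently. However, the weights can also be used with the squared-loss solver of LEML. Replace each observed positive by $g(v)/v$ and each observed negative by $-g(v)/(s-v)$. By the argument of Claim 2, the regression function of these targets is $\frac Ls\mathbb E[G(|y|)\varphi(y)\mid x]$, with $\varphi=0$ on constant vectors. By Claim 1, ranking by this function maximizes $\mathbb E[G(|y|)A]$. Its regret is therefore at most $\max_{0<u<L}|1-G(u)|$.

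## 4 Generalization Error Bounds

Our main result is that the quantity $\varepsilon$ in (2) is the minimax regret, up to polylogarithmic factors.

**Theorem 3.** *For all $1\le s\le L/2$ and $n\ge D$,*
$$\frac{\varepsilon}{\log^3(e/\varepsilon)}\ \lesssim\ \mathcal R(n,s)\ \lesssim\ \varepsilon\log(e/\varepsilon).$$
*Algorithm 1 attains the upper bound. The lower bound also holds for adaptive learners.*

The two bounds are proved in Appendices B and C.1. The gap between them depends only on $\varepsilon$, so the theorem remains informative when the regret is constant and $L$ is huge.

**Corollary 4.** *In the setting of Theorem 3, let $\tau=\log(n/D)$.*

*(a) If $n\ge4^sD$, then $\log(1/\varepsilon)=\dfrac{s^2}{2L}+O\Big(1+\dfrac{s^4}{L^3}\Big)$.*

*(b) If $\tau\le\sqrt L$, then $\varepsilon\asymp(D/n)^{\frac{s}{2(L-s)}}$.*

*(c) In all cases, $\log(e/\varepsilon)\asymp1+\frac sL\min\{s,\tau\}$.*

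Part (c) gives the criterion stated in the introduction. Intuitively, $s$ labels per point reveal only the polynomials in $y$ of degree at most $s$, and estimating the component of degree $t$ takes about $D\rho_t(s+1)/\rho_t(L)$ points. So $t_*$ is the highest degree that the learner can resolve, and $\varepsilon$ is the part of the AUC that lies above it.

Below the threshold, the failure is complete.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $0<\delta<1/4$, and suppose that $L\ge C\delta^{-3}s\min\{s,\log(nL)\}$. Then for every adaptive learner there is a distribution on which a rank-one predictor has AUC at least $1-\delta$, while the learner has expected AUC at most $\frac12+\delta$.*

Label vectors in applications are sparse. The next result shows how much this helps.

**Theorem 6.** *For each $0<\delta<1/4$ there are $c_\delta,C_\delta>0$ with the following property. Let $m\ge C_\delta$ and $ms\le\sqrt L$, and consider only distributions with $|y|\le m$ almost surely.*

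*(a) If $s\le c_\delta\sqrt m$ or $n\le L^{c_\delta\sqrt m}$, then the conclusion of Theorem 5 holds.*

*(b) If $s\ge C_\delta\sqrt m$ and $n\ge D\,L^{C_\delta\sqrt m}$, then (1) with suitable weights has expected regret at most $\delta$.*

Theorems 5 and 6 are proved in Appendices C.2 and D.

## 5 Numerical Illustration

The table evaluates Corollary 4(b) at the four observation rates used by Yu et al. (2014), and at 50%. These are worst-case rates and do not describe any particular dataset.

| Observed fraction $s/L$ | 5% | 10% | 20% | 40% | 50% |
|---|---|---|---|---|---|
| Exponent of $D/n$ | $1/38$ | $1/18$ | $1/8$ | $1/3$ | $1/2$ |
| Increase in $n$ that halves the rate | $2^{38}$ | $2^{18}$ | $256$ | $8$ | $4$ |

The rate $\sqrt{D/n}$ cannot be improved even with full labels (see the comment after Lemma 10). So in this range of $n$, half of the labels are as good as all of them, up to a logarithm. Any smaller fixed fraction worsens the exponent.

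## 6 Conclusion

We determined the minimax regret for average AUC when each training point carries $s$ of its $L$ labels. Decomposable losses can be learned from many lightly annotated points. For AUC this can be no better than guessing, and worst-case guarantees require annotating some points deeply. It remains open to close the logarithmic gap in Theorem 3, to find conditions under which its rate can be attained efficiently, and to obtain the analogous formula for the instance-wise F-measure.

## Appendix A: Discrete Chebyshev Polynomials

### A.1 Standard Facts

Let $\Delta\phi(u)=\phi(u+1)-\phi(u)$. Inner products use counting measure. The polynomial $Q_t^m$ is the Hahn polynomial $Q_t(\cdot\,;0,0,m-1)$. We use its orthogonality, its symmetry, and its Rodrigues formula after summation by parts (Koekoek et al., 2010, §9.5):
$$\langle Q_t^m,Q_i^m\rangle=\mathbf 1_{t=i}\,\frac{m\rho_t(m)}{2t+1},\qquad Q_t^m(m-1-u)=(-1)^tQ_t^m(u),\tag{3}$$
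$$\langle Q_t^m,\phi\rangle=(-1)^t\sum_{u=0}^{m-1-t}\binom{u+t}{t}\frac{\binom{m-1-u}{t}}{\binom{m-1}{t}}\,\Delta^t\phi(u).\tag{4}$$
Also $Q_t^m(0)=1$, and the Chu–Vandermonde identity gives $Q_t^m(-1)={}_2F_1(-t,t+1;1-m;1)=\rho_t(m)$.

From $\log\rho_t(m)=2\sum_{i\le t}\operatorname{artanh}(i/m)$ we get three estimates.

- **(R1)** $t(t+1)/m\le\log\rho_t(m)\le t(t+1)/m+O(t^4/m^3)$. For the upper bound, use Taylor expansion if $t\le m/2$, and $\rho_t(m)\le\binom{2m-1}{m}\le4^{m-1}$ otherwise.
- **(R2)** If $m'\ge2m$, then $\rho_t(m)/\rho_t(m')^2$ is nondecreasing in $t$, and hence at least 1. This holds because $\operatorname{artanh}(2x)\ge2\operatorname{artanh}x$.
- **(R3)** If $t,t'\le L/2+2$, $|t-t'|\le2$ and $|m-L|\le5$, then $\rho_{t'}(m)\asymp\rho_t(L)$. Here $i/m\le2/3$, so each summand is $O(1)$ and has derivative $O(1/L)$ in $m$.

### A.2 Pointwise Bounds

Bounding $Q_t^m$ through (3) alone would lose powers of $L$. The next lemma avoids this loss. It rests on the classical identification of Hahn polynomials with Clebsch–Gordan coefficients (Koornwinder, 1981).

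**Lemma 7.** *Let $a_l(u)=\prod_{i=1}^l(u+i)(m-u-i)$. For $l\ge0$ and $0\le u\le m-1-l$,*
$$a_l(u)\,\big(\Delta^lQ_t^m(u)\big)^2\le\big(t(t+1)\big)^l\rho_t(m).$$
*In particular, $|Q_t^m|\le\rho_t(m)^{1/2}$ on $\{0,\dots,m-1\}$.*

*Proof.* Take the $m$-dimensional irreducible unitary representation of $SU(2)$. Its raising operator $J$ has entries $J_{u,u+1}=\sqrt{(u+1)(m-1-u)}$. Under conjugation, $\mathbb C^{m\times m}$ splits into orthogonal irreducible subspaces $U_0,\dots,U_{m-1}$ with $\dim U_t=2t+1$. On this space the raising operator is $\operatorname{ad}_J=[J,\cdot\,]$, and the vectors of weight zero are the diagonal matrices.

By induction, $\operatorname{ad}_J^l\operatorname{diag}(\phi)$ has entries $\sqrt{a_l(u)}\,\Delta^l\phi(u)$ in positions $(u,u+l)$ and zeros elsewhere. A diagonal matrix lies in $U_0\oplus\dots\oplus U_t$ exactly when $\operatorname{ad}_J^{t+1}$ kills it, that is, when $\phi$ is a polynomial of degree at most $t$. By orthogonality, $M=\operatorname{diag}(Q_t^m)$ lies in $U_t$.

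On $U_t$, the raising operator multiplies the squared norm of a vector of weight $l$ by $(t-l)(t+l+1)\le t(t+1)$. Hence $\|\operatorname{ad}_J^lM\|_F^2\le(t(t+1))^l\|M\|_F^2$.

If $(B_i)$ is an orthonormal basis of $U_t$, then $\sum_iB_iB_i^*$ commutes with the representation. By Schur's lemma it equals $\frac{2t+1}{m}I$. So every entry of every $B\in U_t$ has squared modulus at most $\frac{2t+1}{m}\|B\|_F^2$. Apply this to $B=\operatorname{ad}_J^lM$ and use (3). ∎

### A.3 Subsampling

Take $N$ bits of which $u$ are ones, and let $V$ count the ones in a random $s$-subset. For a vector $\nu$ on $\{0,\dots,N\}$, define
$$(T_{N,s}\nu)(v)=\sum_u\nu(u)\,\mathbb P(V=v\mid u),\qquad \mathbb P(V=v\mid u)=\binom uv\binom{N-u}{s-v}\Big/\binom Ns.$$
For a vector $\nu$ on $\{0,\dots,N-1\}$, extended by zero, let $\nabla\nu(u)=\nu(u)-\nu(u-1)$ on $\{0,\dots,N\}$. Then $\langle\nabla\nu,\phi\rangle=-\langle\nu,\Delta\phi\rangle$.

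**Lemma 8.** *(a) For $t\le s$, we have $\mathbb E[Q_t^{s+1}(V)\mid u]=Q_t^{N+1}(u)$.*

*(b) For $t>s$, we have $T_{N,s}Q_t^{N+1}=0$. For $t\le s$,*
$$T_{N,s}Q_t^{N+1}=\frac{(N+1)\rho_t(N+1)}{(s+1)\rho_t(s+1)}\,Q_t^{s+1}.$$

*(c) $T_{N,s}\nabla=\frac sN\nabla T_{N-1,s-1}$.*

*Proof.* Part (a) follows from $\mathbb E[V^{\underline i}\mid u]/s^{\underline i}=u^{\underline i}/N^{\underline i}$ for $i\le s$. It gives $\langle T_{N,s}Q_t^{N+1},Q_i^{s+1}\rangle=\langle Q_t^{N+1},Q_i^{N+1}\rangle$ for $i\le s$, so (b) follows from (3).

For (c), change one bit from zero to one. That bit is sampled with probability $s/N$, and the rest of the sample is then a random $(s-1)$-subset of the other $N-1$ bits. Hence $\Delta T_{N,s}^*=\frac sNT_{N-1,s-1}^*\Delta$. Taking adjoints gives (c). ∎

## Appendix B: Analyzing the Reweighted ERM

We prove the upper bound of Theorem 3 in three steps. Step 1 bounds the regret for general weights. Steps 2 and 3 bound the bias and the size of the weights in Algorithm 1. Step 4 then proves Corollary 4.

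### B.1 Step 1: Bounding the Regret by Bias and Weight Size

**Lemma 9.** *The expected regret of (1) is at most $\max_u|1-G(u)|+O(\|g\|_\infty\sqrt{D/n})$. The maximum is over the values $0<u<L$ that $|y|$ takes.*

*Proof.* By Claim 2 and $|A|\le\frac12$, the expected objective in (1) differs from $\mathrm{AUC}-\frac12$ by at most $\frac12\max_u|1-G(u)|$. It remains to bound the expected supremum deviation of the objective from its mean.

Write $Z=WH^T$, where $H\in\mathbb R^{L\times k}$ has rows $h_j$. Then $2A_S$ is the mean of $\operatorname{sgn}(x^TW(h_j-h_{j'}))$ over a random observed positive $j$ and a random observed negative $j'$. By Jensen's inequality, it suffices to bound the deviation when one such pair is drawn per point.

The sign is a difference of two indicators of the form $\mathbf 1[x^TW(h_j-h_{j'})>0]$. Each tests the sign of a quadratic polynomial in $D$ parameters, so these indicators form a class of VC dimension $O(D)$ (Goldberg and Jerrum, 1995). Its Rademacher average is $O(\sqrt{D/n})$ (Dudley, 1978). Symmetrization and the contraction principle, applied to the multipliers $g(v_i)$, complete the proof. ∎

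### B.2 Step 2: Calculating the Bias

Let $t$ be as in Algorithm 1, and put $P(u)=Q_t^{L-1}(u-1)/\rho_t(L-1)$. Since $t$ is even, $P(0)=P(L)=1$. On $\{1,\dots,L-1\}$, the polynomial $P$ is orthogonal to all polynomials of lower degree. So for $i<t$,
$$\sum_{u=0}^LP(u)Q_i^{L+1}(u)=Q_i^{L+1}(0)+Q_i^{L+1}(L)=1+(-1)^i.$$
Together with (3) and $P(0)=1$, this gives $P=\sum_{i\le t}c_iQ_i^{L+1}$.

The $c_i$ sum to one and vanish for odd $i$, so $g(0)=g(s)=0$. Lemma 8(a) gives $G=1-P$. By Lemma 7 and (R3),
$$\max_{0<u<L}|1-G(u)|\le\rho_t(L-1)^{-1/2}\lesssim\varepsilon .$$

### B.3 Step 3: Estimating the Weights

Comparing leading coefficients in the expansion of $P$ gives
$$c_t=\frac{L(L-1)}{(L-t)(L-t-1)\,\rho_t(L-1)}\lesssim\frac1{\rho_t(L+2)}.$$
For $i<t$ we have $0\le c_i\lesssim\frac{i+1}{L\,\rho_i(L+2)}$. Since $L+2\ge2(s+1)$, (R2), (R3) and (2) show that for all $i\le t_*$,
$$1\le\frac{\rho_i(s+1)^{1/2}}{\rho_i(L+2)}\le\frac{\rho_{t_*}(s+1)^{1/2}}{\rho_{t_*}(L+2)}\lesssim\varepsilon\sqrt{n/D}.$$
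By Lemma 7,
$$\|g\|_\infty\le1+\sum_{i\le t}c_i\,\rho_i(s+1)^{1/2}\lesssim(1+t^2/L)\,\varepsilon\sqrt{n/D}.$$
By (R1), $t^2/L\le2\log(1/\varepsilon)$. Lemma 9 now gives the upper bound of Theorem 3. ∎

### B.4 Step 4: Evaluating the Rate

If $n\ge4^sD$, then $t_*=s$ because $\rho_s(s+1)\le4^s$. Corollary 4(a) then follows from (R1).

For the other parts, let $\gamma=\frac1{s+1}-\frac1L\asymp\frac1s$ and $h(t)=\log(\rho_t(s+1)/\rho_t(L))$. By (R1) and $\operatorname{artanh}'\ge1$,
$$\gamma\, t(t+1)\le h(t)\le\gamma\,t(t+1)+O(t^4/s^3)\qquad(t\le s).$$
Hence $t_*(t_*+1)\le\tau/\gamma\lesssim s\tau$. If $t_*<s$, then also $\tau<h(t_*+1)\lesssim(t_*+1)^2/s$. Since $\log(1/\varepsilon)\asymp t_*^2/L$, part (c) follows.

For (b), we claim that
$$0\le\frac{\tau}{\gamma L}-\frac{t_*(t_*+1)}L\lesssim1+\frac{\tau^2}L .$$
If $t_*<s$, this follows by dividing $\tau<h(t_*+1)$ by $\gamma L$ and using $t_*^2\lesssim s\tau$. If $t_*=s$, then $s\lesssim\tau$, so $\tau/(\gamma L)\lesssim\tau^2/L$.

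Finally, $\frac1{\gamma L}=\frac{s}{L-s}+O(1/L)$ and $t_*^4/L^3\lesssim\tau^2/L$. So (R1) gives $\log(1/\varepsilon)=\frac{s\tau}{2(L-s)}+O(1+\tau^2/L)$. ∎

## Appendix C: Lower Bounds

### C.1 Lower Bound for the Minimax Regret

For $0\le u\le N$, define
$$w_N(u)=\frac1{u+1}+\frac1{N+1-u}=\frac{N+2}{(u+1)(N+1-u)}.$$
Note that $\sum_uw_N(u)^2\asymp1$. In this subsection $N=L-2$. We first reduce the problem to one dimension.

**Lemma 10.** *Let $\min(s,N)\le s'\le N$ and $T=T_{N,s'}$. Let $\mu$ be a probability vector on $\{0,\dots,N\}$, and let $|\nu|\le\mu$. Suppose that*
$$\chi:=\sum_v\frac{(T\nu)(v)^2}{(T\mu)(v)}\le\frac{D}{3072\,n},$$
*where $0/0=0$. Then every adaptive learner has worst-case expected regret at least $|\langle\nu,w_N\rangle|/128$.*

*Proof.* We may assume that $\Gamma=\langle\nu,w_N\rangle\ge0$.

*Label distributions.* For $\sigma\in[-1,1]^L$ with $\sum_j\sigma_j=0$, define $P_\sigma$ as follows. Draw distinct labels $(j,j')$ and a count $u$ with probability
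$$\frac1{L(L-1)}\Big[\mu(u)+\frac{\sigma_j-\sigma_{j'}}4\nu(u)\Big].$$
Set $y_j=1$ and $y_{j'}=0$, and switch on a uniform $u$-subset of the other $N$ labels. Summing over the pairs that can produce a given $y$ with $|y|=u+1$, we get
$$P_\sigma(y)=\binom L{u+1}^{-1}\Big[\mu(u)+\tfrac14\nu(u)w_N(u)\langle\sigma,y\rangle\Big].$$
Let $r=r(f)$. For a uniform $y$ with $|y|=u+1$,
$$\mathbb E\langle r,y\rangle=0,\qquad \mathbb E[\langle r,y\rangle\langle\sigma,y\rangle]=\frac{\langle r,\sigma\rangle}{(L-1)w_N(u)}.$$
Claim 1 therefore gives
$$\mathbb E_{P_\sigma}A(f,y)=\frac{\Gamma\,\langle r(f),\sigma\rangle}{8L(L-1)}.\tag{5}$$

*Features.* Let $(a,b)=(k,\lfloor L/2\rfloor)$ if $L\ge d$, and $(a,b)=(d,\lceil k/3\rceil)$ otherwise. Then $a\le d$, $b\le L/2$, $\min(a,b)\le k$ and $ab\ge D/6$. Fix disjoint label blocks $B_l^\pm$, $l\in[b]$, each of size $\beta=\lfloor L/2b\rfloor$. Then $L/4\le b\beta\le L/2$.

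For $\xi\in\{\pm1\}^{a\times b}$, put $\sigma^i=\sum_l\xi_{il}(\mathbf 1_{B_l^+}-\mathbf 1_{B_l^-})$. Let $x$ be uniform on $\{e_1,\dots,e_a\}$, and draw $y\sim P_{\sigma^i}$ when $x=e_i$. The predictor $e_i\mapsto\sigma^i$ has rank at most $k$, and
$$\langle r(\sigma^i),\sigma^i\rangle\ge2(b\beta)^2\ge L^2/8.\tag{6}$$

*Information.* For each point, give the learner $x$, the pair $(j,j')$, and the number $V$ of ones in $s'$ draws without replacement from the other $N$ labels. Those labels are exchangeable. So any adaptive queries to them can be simulated by reading off a random string of length $s'$ with $V$ ones.

The observation $(e_i,j,j',v)$ has probability
$$\frac{1}{aL(L-1)}\Big[(T\mu)(v)+\frac{\sigma^i_j-\sigma^i_{j'}}4(T\nu)(v)\Big],$$
and the bracket is at least $(T\mu)(v)/2$. Flipping one entry of $\xi$ changes the coefficient of $T\nu$ by at most 1. It does so for one value of $i$ and for at most a fraction $2/b$ of the pairs. The resulting $\chi^2$-divergence is therefore at most $4\chi/(ab)\le24\chi/D$. By Pinsker's inequality, the two laws of the whole sample are within total variation distance $\sqrt{12n\chi/D}\le1/16$.

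*Conclusion.* As in Assouad's method, take $\xi$ uniformly at random. We can write $\langle r(\hat f(e_i)),\sigma^i\rangle=\sum_l\xi_{il}F_{il}$, where $F_{il}$ is computed from the learner's output and $|F_{il}|\le2\beta L$. The total variation bound gives $\mathbb E[\xi_{il}F_{il}]\le2\beta L/16$. Hence $\mathbb E\langle r(\hat f(e_i)),\sigma^i\rangle\le L^2/16$. By (5) and (6), the average regret is at least $\Gamma/128$. ∎

Taking $\mu$ to be the point mass at $0$, $\nu=\sqrt{D/(3072n)}\,\mu$ and $s'=N$ shows that $\mathcal R(n,s)\gtrsim\sqrt{D/n}$ for every $s\le L$ and $n\ge D$.

We now prove the lower bound of Theorem 3. Let $t$ be the smallest even integer greater than $t_*$, and set
$$m=N-3,\qquad s'=s+4,\qquad q=s/L,\qquad \kappa=1+t^2/L\lesssim\log(e/\varepsilon).$$

**Step 1: Constructing $\mu$ and $\nu$.** For any $M>t$, regard $Q_t^M$ as a vector on $\{0,\dots,M-1\}$. We claim that
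$$|\nabla^4Q_t^M(u)|\lesssim(1+t^2/M)^2\,\rho_t(M)^{1/2}\,w_{M+3}(u)^2\qquad(0\le u\le M+3).\tag{7}$$
For $4\le u\le M-1$, this follows from Lemma 7 with $l=4$, because
$$a_4(u-4)\ge\big((u-3)(M-u)\big)^4\ge\big((u+1)(M+4-u)/25\big)^4.$$
For the remaining $u$, we have $w_{M+3}(u)\ge1/4$, and Lemma 7 with $l=0$ bounds the left side of (7) by $16\rho_t(M)^{1/2}$.

Define
$$\mu=\frac{w_N^2}{\sum_uw_N(u)^2},\qquad \nu=\frac{c\,\nabla^4Q_t^m}{\kappa^2\rho_t(m)^{1/2}}.$$
By (7), $|\nu|\le\mu$ when $c$ is a small enough absolute constant.

**Step 2: Bounding $\chi$.** Vandermonde's convolution gives
$$T\mathbf 1=\frac{N+1}{s'+1},\qquad T(1/w_N)=\frac{(N+1)(N+3)}{(s'+1)(s'+3)}\cdot\frac1{w_{s'}}.$$
Jensen's inequality for $z\mapsto z^{-2}$ gives $T(w_N^2)\ge(T\mathbf 1)^3/(T(1/w_N))^2$. Hence $T\mu\gtrsim q\,w_{s'}^2$.

By Lemma 8(c), $T\nabla^4=\frac{(s+4)^{\underline4}}{N^{\underline4}}\nabla^4T_{N-4,s}$. If $t>s$, then $T\nu=0$ by Lemma 8(b), so $\chi=0$. Otherwise we apply Lemma 8(b), then (7) with $M=s+1$, and use $1+t^2/(s+1)\le\kappa/q$. This yields
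$$|T\nu|\lesssim\frac{c}{\kappa^2\rho_t(m)^{1/2}}\cdot q^3\frac{\rho_t(m)}{\rho_t(s+1)}\cdot\frac{\kappa^2}{q^2}\rho_t(s+1)^{1/2}w_{s'}^2=c\,q\sqrt{\frac{\rho_t(m)}{\rho_t(s+1)}}\;w_{s'}^2 .$$
Therefore $\chi\lesssim c^2\rho_t(m)/\rho_t(s+1)\lesssim c^2D/n$, by (R3) and $t>t_*$. So Lemma 10 applies once $c$ is small enough.

**Step 3: Bounding $\langle\nu,w_N\rangle$.** All forward differences of $1/(N+1-u)$ are positive. Since $t+4$ is even,
$$\Delta^{t+4}w_N(u)\ge\Delta^{t+4}\frac1{u+1}=\frac{(t+4)!\,u!}{(u+t+5)!}.$$
By (4),
$$\langle\nabla^4Q_t^m,w_N\rangle=\langle Q_t^m,\Delta^4w_N\rangle\ge\sum_{u=0}^{m-1-t}\frac{t^4}{(u+t+5)^5}\cdot\frac{\binom{m-1-u}t}{\binom{m-1}t}.$$
Keep only the terms with $0\le u\le\min\{t,L/8t\}$. For these, the first factor is $\gtrsim1/t$. The second is at least $1-ut/(m-t)\ge\frac12$, since $m-t\ge L/4$. The sum is thus $\gtrsim\min\{1,L/t^2\}\ge1/\kappa$. By (R3),
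$$\langle\nu,w_N\rangle\gtrsim\kappa^{-3}\rho_t(m)^{-1/2}\gtrsim\varepsilon/\log^3(e/\varepsilon).$$
Lemma 10 completes the proof of Theorem 3. ∎

### C.2 Lower Bound at the Level of Random Guessing

We prove Theorem 5 using the constant feature $x=e_1$, for which every score vector is realized by a predictor of rank at most one. Let $b=\lceil5/\delta\rceil$, and fix disjoint label blocks $B_1,\dots,B_b$ of size $N=\lfloor L/b\rfloor$. Suppose that $s\le N$ and that $t\ge1$ is an integer with $b^2t^2\le N$. Write $T=T_{N,s}$.

**Step 1: A signed measure.** We interpolate at square nodes, as in the dual polynomial for OR of Špalek (2008). Let $\lambda_0,\dots,\lambda_t$ be the Lagrange coefficients for which $p(1)=\sum_i\lambda_i\,p(b^2i^2)$ whenever $\deg p\le t$. Then $\lambda_0=\prod_{i=1}^t(1-(bi)^{-2})\in(0,1)$. For $i\ge1$,
$$|\lambda_i|\le\frac1{b^2i^2}\prod_{1\le l\le t,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac1{b^2i^2}\cdot\frac{2(t!)^2}{(t-i)!(t+i)!}\le\frac2{b^2i^2}.$$
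Let $\nu$ put mass $1$ at the point $1$ and mass $-\lambda_i$ at $b^2i^2$. Then $\nu$ annihilates all polynomials of degree at most $t$. Also $\sum_{u\ge2}|\nu(u)|\le4/b^2$ and $\|\nu\|_1\le3$.

**Step 2: The distributions.** Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $\nu$ on $u\ge1$. For a measure $\pi$ on counts, let $\pi^{(l)}$ spread the mass $\pi(u)$ uniformly over the label vectors that are $u$-subsets of $B_l$. Define
$$P_l=\frac1z\Big(\nu_+^{(l)}+\sum_{l'\ne l}\nu_-^{(l')}\Big),$$
where the normalizing constant satisfies $1\le z\le1+4/b$.

Under $P_l$ we always have $1\le|y|\le b^2t^2$. With probability $1/z$, the vector $y$ is a single label of $B_l$. So the scores $\mathbf 1_{B_l}$ have AUC at least $(1-4/b)(1-1/(2b))\ge1-\delta$.

Under the average of the $P_l$, given $|y|=u$, all $bN$ labels in the blocks are equally likely to be positive. Fewer than $b$ labels lie outside the blocks, and $\sum_j r_j=0$. Hence $\mathbb E[\langle r(f),y\rangle\mid u]\le uL/N$. By Claim 1 and $u\le L/2$, every fixed $f$ has AUC at most $\frac12+\frac1N$ on average over $l$.

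**Step 3: Indistinguishability.** We have $P_l=P_0+\nu^{(l)}/z$, where $zP_0$ is $\sum_{l'}\nu_-^{(l')}$ plus mass $\lambda_0$ at $y=0$. The measure $P_0$ is a probability distribution and does not depend on $l$.

Under $\nu^{(l)}$, the labels outside $B_l$ vanish and those inside are exchangeable. So the image of $\nu^{(l)}$ under any strategy with $s$ queries is the image of $T\nu$ under a Markov kernel. Replacing $P_l$ by $P_0$ one point at a time therefore changes the law of $\hat f$ by at most $n\|T\nu\|_1$ in total variation. By Step 2, for some $l$ the learner's expected AUC under $P_l$ is at most
$$\tfrac12+b^{-2}+n\|T\nu\|_1.\tag{8}$$

**Step 4: Choosing $t$.** Take $t=\min\{s,\lceil\sqrt{24s\log(nL)}\rceil\}$. For $C$ large enough, the hypothesis of Theorem 5 gives $N\ge b^2t^2\ge4s$.

The vector $\nu$ is a combination of the $Q_i^{N+1}$ with $i>t$. If $t=s$, then $T\nu=0$ by Lemma 8(b). Otherwise, Lemma 8(b), (3), (R2) and (R1) give
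$$\|T\nu\|_1^2\le(s+1)\|T\nu\|_2^2\le(N+1)\|\nu\|_2^2\max_{t<i\le s}\frac{\rho_i(N+1)}{\rho_i(s+1)}\le9L\,e^{-t^2/4s}.$$
In both cases $n\|T\nu\|_1\le1/L$, so (8) is at most $\frac12+\delta$. ∎

## Appendix D: Sparse Label Vectors

We prove Theorem 6. Since $L\ge m^2$, we may assume that both $m$ and $L$ are large in terms of $\delta$.

**Part (a).** Use Steps 1–3 of Appendix C.2 with $t=\lfloor\sqrt m/b\rfloor$, so that $|y|\le m$. If $s\le t$, then $T\nu=0$. In general, inclusion–exclusion gives
$$\mathbb P(V=v\mid u)=\sum_{i=v}^s(-1)^{i-v}\binom iv\binom ui\frac{s^{\underline i}}{N^{\underline i}}.$$
The vector $\nu$ annihilates the terms with $i\le t$ and is supported on $u\le m$. Therefore
$$\|T\nu\|_1\le3\sum_{i>t}(2ms/N)^i\le6\big(4b/\sqrt L\big)^{t+1}\le L^{-(t+1)/4}.$$
So (8) is at most $\frac12+\delta$ whenever $s\le t$ or $n\le L^{t/4}$. Since $t\ge\sqrt m/(2b)$, we may take $c_\delta=1/(8b)$.

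**Part (b).** Let $t=\lceil\sqrt{2m\log(4/\delta)}\rceil$. For $C_\delta$ large enough, $t+1\le\min(s,m)$. Put
$$G(u)=\Big(1-\frac{Q_t^m(u-1)}{\rho_t(m)}\Big)\Big(1-\frac uL\Big),\qquad g(v)=\sum_{i=0}^{t+1}\Delta^iG(0)\binom Li\frac{v^{\underline i}}{s^{\underline i}}.$$
Newton's interpolation formula gives $\mathbb E[g(V)\mid |y|=u]=G(u)$. It also gives $g(0)=G(0)=0$ and $g(s)=G(L)=0$.

By Lemma 7 and (R1), $|1-G(u)|\le e^{-t^2/2m}+m/L\le\delta/2$ for $1\le u\le m$. In particular $|\Delta^iG(0)|\le2^{i+1}$ for $i\le t+1$, so $\|g\|_\infty\le4(2L)^{t+1}$. By Lemma 9, the expected regret is at most $\delta/2+O((2L)^{t+1}\sqrt{D/n})$. This is at most $\delta$ when $n\ge D\,L^{C_\delta\sqrt m}$. ∎
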